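# Why the Adaptive Logit Filter Works: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive logit filter (ALF) is a linear recurrent memory for hidden Markov models whose transitions are deterministic up to a perturbation of size $\varepsilon$. Zhao et al. (2026) proved that its state-decoding error vanishes with $\varepsilon$, at rate $\varepsilon\log(1/\varepsilon)$ for a suitable step size. Their proof rests on eleven lemmas. We give a one-page proof, with the same assumptions and constants, that needs no auxiliary lemma. The idea is to average the logarithm of Chernoff's bound over its free parameter, which makes the exponent telescope. The argument also (i) gives a finite-time bound and admits larger step sizes, and (ii) covers action-controlled models under feedback policies.

## 1 Introduction

An agent that cannot observe its state must infer it from past observations. Bayes' rule does this optimally through a nonlinear recursion, yet linear recurrent memories often perform well in practice. Zhao et al. (2026) explain this for hidden Markov models (HMMs) with transition matrix $T=D+\varepsilon Q$, where $D$ is deterministic. Their **adaptive logit filter (ALF)** keeps a discounted average of log-likelihoods along each orbit of $D$. Their main result, Theorem 5.7, shows that ALF decodes the state with long-run error $O(\varepsilon\log(1/\varepsilon))$.

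Most of their proof concerns one quantity. Chernoff's bound produces a sum of logarithmic moment generating functions, which change periodically and are evaluated on a geometric grid. Zhao et al. fix the Chernoff parameter, split the sum into residue classes, replace each class by an integral, and control the errors by Taylor expansion.

This approximation can be avoided. Chernoff's bound holds for every value of the parameter, and changing the parameter shifts the grid. If we average over one full period of shifts, each summand becomes an exact integral and the sum telescopes. This yields two results:

1. A self-contained proof of Theorem 5.7 of Zhao et al., including its constants $\xi$ and $\kappa$. Consistency and the rate both follow from one finite-time inequality.
2. A proof of the action-controlled version that is valid when actions depend on past observations.

## 2 Related Work

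Our contribution is a proof. The filter, the assumptions and the theorem are due to Zhao et al. (2026), whose proof is the only earlier one we know in this generality. We keep two of its ingredients: setting aside the event of a recent irregular jump, and applying the bound of Chernoff (1952) on the complement.

Their theorem extends results of Khammassi et al. (2025) on adaptive social learning with $D=I$. The optimal filtering error in that case was found by Khasminskii and Zeitouni (1996). Error exponents of the integral form used below appear in Matta et al. (2016) and in Bordignon et al. (2021), who also bound the transient error.

Our averaging step uses a familiar fact: a Riemann sum, averaged over all shifts of its grid, equals the integral. The same fact underlies randomly shifted quadrature (Cranley and Patterson, 1976). We have not seen it applied to these filters. To handle feedback we use the standard successive conditioning of exponential moments, as in Azuma (1967).

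## 3 Preliminaries

### 3.1 Notation

Random variables are set in bold and logarithms are natural. We consider an HMM with a set $\mathcal X$ of $N$ states, a finite observation set, and an arbitrary initial distribution. Given the state path $(\boldsymbol x^\star_k)$, the observations $\boldsymbol y_k$ are independent, with laws $E(\cdot\mid\boldsymbol x^\star_k)$.

### 3.2 Transition Model

The column-stochastic transition matrix is $T=D+\varepsilon Q$, where $Q$ is fixed and $D$ is the zero–one matrix of a map $\sigma:\mathcal X\to\mathcal X$. A transition from $x$ is *regular* if it leads to $\sigma x$. It is irregular with probability $\varepsilon q(x)$, where $q(x)\triangleq-Q_{\sigma x,x}$. Put $q\triangleq\max_x q(x)$.

The states on cycles of $\sigma$ are called *recurrent* and form the set $\widetilde{\mathcal X}$. On this set $\sigma$ is a permutation, whose order we denote by $M$ and whose inverse by $\sigma^{-1}$. The other $r$ states are *transient*. We have

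$$
\sigma^r x\in\widetilde{\mathcal X}\qquad\text{for all }x\in\mathcal X, \tag{1}
$$

since otherwise $x,\sigma x,\dots,\sigma^r x$ would be $r+1$ distinct transient states.

## 4 Nearly-Deterministic Transitions

We first treat a fixed transition matrix and then allow actions.

### 4.1 Linear Filters for HMMs

**Time-Invariant ALF.** Let $\delta\in(0,1)$ be the step size and put $\rho\triangleq1-\delta$. In coordinates, ALF is the recursion

$$
\boldsymbol w_k(x)=\rho\,\boldsymbol w_{k-1}(\sigma^{-1}x)+\delta\log E(\boldsymbol y_k\mid x),\qquad x\in\widetilde{\mathcal X}. \tag{2}
$$

The recurrent coordinates start at arbitrary finite values $w_0(x)$. The transient coordinates start at $-\infty$ and stay there. The decoding error is

$$
p_k\triangleq\mathbb P\Big[\arg\max_x\boldsymbol w_k(x)\ne\boldsymbol x_k^\star\Big],
$$

with ties broken arbitrarily.

**Observability Assumption.** The following is Assumption 5.6 of Zhao et al., written without matrices.

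**Assumption 4.1.**

(a) $E(y\mid x)>0$ for all $y$ and all $x\in\widetilde{\mathcal X}$.

(b) For distinct $x,z\in\widetilde{\mathcal X}$, there is an integer $j$ with $E(\cdot\mid\sigma^jx)\ne E(\cdot\mid\sigma^jz)$.

Let $W$ be the largest of the numbers $|w_0(x)|$ and $|\log E(y\mid x)|$ with $x$ recurrent. Since (2) is a convex combination, $|\boldsymbol w_k(x)|\le W$ for all $k$ and all recurrent $x$.

By a *pair* we mean an ordered pair $(x,z)$ of distinct recurrent states. For a pair, an integer $j$, and $u,s\in[0,1]$, define

$$
\phi_j(u)\triangleq-\log\sum_y E(y\mid\sigma^{-j}x)^{1-u}E(y\mid\sigma^{-j}z)^{u},
\qquad
F_j(s)\triangleq\int_0^s\phi_j(u)\,\frac{du}{u}.
$$

Let $d_j\triangleq\mathrm{KL}\big(E(\cdot\mid\sigma^{-j}x)\,\|\,E(\cdot\mid\sigma^{-j}z)\big)$. These quantities are $M$-periodic in $j$. We write $F$ and $d$ for the averages of $F_j$ and $d_j$ over one period, leaving the pair implicit.

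The inequality $a^{1-u}b^u\le(1-u)a+ub$ gives $\phi_j(u)\ge0$, strictly so for $0<u<1$ when the two laws differ. Jensen's inequality gives $\phi_j(u)\le ud_j$. Hence each $F_j$ is continuous and nondecreasing, and by Assumption 4.1(b),

$$
0<F(s)\le sd\qquad(0<s\le1). \tag{3}
$$

**Main Results.** Fix $s\in(0,1]$ and put $\xi\triangleq\min_{\text{pairs}}F(s)>0$. If there are no pairs, set $\xi=\infty$ and read maxima over pairs as $0$. Given $\lambda\in(0,\xi)$, take any $\alpha>0$ large enough that

$$
F(s)-se^{-\alpha}(d+2W)>\lambda\qquad\text{for every pair}, \tag{4}
$$

and put $\kappa\triangleq q\alpha/\lambda$. For $s=1/M$ these are exactly the constants of Zhao et al. (see Appendix A), and parts (i) and (ii) below are the two bounds of their Theorem 5.7.

**Theorem 4.2.** *Under Assumption 4.1, there is $\delta_0>0$, independent of $\varepsilon$, such that for all $\delta\le\delta_0$ and $k\ge\lceil\alpha/\delta\rceil+r$,*

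$$
p_k\le q\varepsilon\Big(\frac\alpha\delta+r+1\Big)+Ne^{-\lambda/\delta}. \tag{5}
$$

*Consequently, the following hold for step sizes $\delta=\delta_\varepsilon$ as $\varepsilon\to0$.*

*(i) If $\delta_\varepsilon\to0$ and $\varepsilon/\delta_\varepsilon\to0$, then $\lim_{\varepsilon\to0}\limsup_{k\to\infty}p_k=0$.*

*(ii) If $\delta_\varepsilon=\lambda/\log(1/\varepsilon)$, then $\limsup_{k\to\infty}p_k\le\kappa\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)$.*

*Proof.* Parts (i) and (ii) follow by substituting $\delta_\varepsilon$ in (5), so we prove (5).

Put $n\triangleq\lceil\alpha/\delta\rceil$, and let $G$ be the event that the last $n+r$ transitions up to time $k$ are regular. On $G$, the state $\boldsymbol x^\star_{k-n}$ is recurrent by (1), so $\boldsymbol x^\star_{k-j}=\sigma^{-j}\boldsymbol x^\star_k$ for $0\le j\le n$. The union bound gives

$$
p_k\le(n+r)q\varepsilon+N\max_{\text{pairs}}\beta,
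\qquad
\beta\triangleq\mathbb P\big[\boldsymbol w_k(z)\ge\boldsymbol w_k(x)\,\big|\,G,\ \boldsymbol x^\star_k=x\big],
$$

where $\beta\triangleq0$ if the conditioning event is null. It remains to show that $\beta\le e^{-\lambda/\delta}$. Fix a pair with $\beta>0$.

*Chernoff's bound.* Applying (2) $n$ times gives

$$
\boldsymbol w_k(z)-\boldsymbol w_k(x)\le2W\rho^n+\delta\sum_{j=0}^{n-1}\rho^j\log\frac{E(\boldsymbol y_{k-j}\mid\sigma^{-j}z)}{E(\boldsymbol y_{k-j}\mid\sigma^{-j}x)}. \tag{6}
$$

The conditioning event involves only states. Under it, the observations $\boldsymbol y_{k-j}$ in (6) are therefore independent, with laws $E(\cdot\mid\sigma^{-j}x)$. Markov's inequality for $\exp\{\theta(\boldsymbol w_k(z)-\boldsymbol w_k(x))/\delta\}$ yields

$$
\log\beta\le\frac{2W\rho^n\theta}{\delta}-\sum_{j=0}^{n-1}\phi_j(\theta\rho^j)\qquad\text{for every }\theta\in(0,1]. \tag{7}
$$

*Averaging over $\theta$.* Integrate (7) over $[s\rho^M,s]$ against $d\theta/\theta$. This measure has total mass $Mh$, where $h\triangleq\log(1/\rho)$. Put $c_j\triangleq F_j(s\rho^j)$. Since $F_{j+M}=F_j$,

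$$
\int_{s\rho^M}^{s}\phi_j(\theta\rho^j)\,\frac{d\theta}{\theta}=F_j(s\rho^j)-F_j(s\rho^{j+M})=c_j-c_{j+M}. \tag{8}
$$

Therefore

$$
\begin{aligned}
Mh\log\beta
&\le2Ws\rho^n\,\frac{1-\rho^M}{\delta}-\sum_{j=0}^{n-1}(c_j-c_{j+M})\\
&\overset{(a)}{\le}2MWs\rho^n-\sum_{j=0}^{M-1}(c_j-c_{n+j})\\
&\overset{(b)}{\le}M\big[\,2Ws\rho^n-F(s\rho^M)+F(s\rho^n)\,\big].
\end{aligned}
$$

In $(a)$ we used $1-\rho^M\le M\delta$ and telescoped the sum. In $(b)$ we used that the $F_j$ are nondecreasing and that any $M$ consecutive ones add up to $MF$. By (3) and $\rho^n\le e^{-\alpha}$, we obtain

$$
h\log(1/\beta)\ge F(s\rho^M)-se^{-\alpha}(d+2W). \tag{9}
$$

As $\delta\to0$, the right side of (9) tends to the left side of (4), and $h/\delta\to1$. So there is $\delta_0>0$ such that, for $\delta\le\delta_0$ and each of the finitely many pairs, the right side of (9) is at least $\lambda h/\delta$. This gives $\beta\le e^{-\lambda/\delta}$. ∎

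**Remark 4.3.** The function $F$ is strictly increasing. When $M>1$, taking $s=1$ therefore gives the rate in (ii) for a strictly larger range of $\lambda$ than $s=1/M$ does.

Theorem 5.7 of Zhao et al. ends with a comparison to the Bayes-optimal decoder, for which it refers to the analysis of $D=I$ by Khasminskii and Zeitouni (1996). The Bayes-optimal error is at most $p_k$, so it always obeys (ii). A matching lower bound requires some nondegeneracy: with a single recurrent state, (1) gives $p_k\le rq\varepsilon$ for $k\ge r$. For completeness, we include a lower bound that covers irreducible chains with $D=I$ or any other permutation matrix.

**Proposition 4.4.** *Suppose that $r=0$, $Q\ne0$, $T$ is irreducible, and Assumption 4.1(a) holds. There is $c>0$ such that, for every small $\varepsilon$, the Bayes-optimal error is at least $c\,\varepsilon\log(1/\varepsilon)$ at all large times $k$.*

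The proof is in Appendix B.

### 4.2 Linear Filters for Action-Controlled HMMs

Now let $T(a)=P(a)+\varepsilon Q(a)$ for each action $a$ in a finite set, where $P(a)$ is the matrix of a permutation $\sigma_a$ of $\mathcal X$ and $N\ge2$. The time-varying ALF is (2) with $\sigma_{\boldsymbol a_{k-1}}$ in place of $\sigma$. Zhao et al. (Theorem 5.9) state that their result extends to this setting by analogy. Under feedback, however, later states carry information about earlier observations, so the independence used for (7) needs a substitute.

Set $M=1$ and $r=0$, and let $q\varepsilon$ be the largest probability of an irregular transition over all states and actions. Replace every $\phi_j$ by

$$
\phi(u)\triangleq\min_{x\ne z}\Big\{-\log\sum_yE(y\mid x)^{1-u}E(y\mid z)^u\Big\},
$$

and let $d$ be the smallest divergence between the emission laws of two distinct states. Define $F,\xi,\alpha,\kappa$ from these as before.

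**Theorem 4.5.** *Suppose that $w_0$ is finite and that the emission laws are strictly positive and pairwise distinct. Then the conclusions of Theorem 4.2 hold for the time-varying ALF under every policy, including randomized and history-dependent ones.*

*Proof.* We have $0<\phi(u)\le ud$ on $(0,1)$, so (3) still holds. Condition on all states, observations and earlier actions at time $m\triangleq k-n$.

Fix a state $z\ne\boldsymbol x^\star_m$, and set $\boldsymbol z_m=z$ and $\boldsymbol z_t=\sigma_{\boldsymbol a_{t-1}}\boldsymbol z_{t-1}$. Let $G_t$ be the event that all transitions from time $m$ to time $t$ are regular. On $G_t$, as $z$ varies, $\boldsymbol z_t$ runs through exactly the states other than $\boldsymbol x_t^\star$. By the union bound, it suffices to prove that

$$
\beta\triangleq\mathbb P\big[G_k,\ \boldsymbol w_k(\boldsymbol z_k)\ge\boldsymbol w_k(\boldsymbol x^\star_k)\big]\le e^{-\lambda/\delta}.
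$$

For $\theta\in(0,1]$, let

$$
\boldsymbol L_t\triangleq\mathbb I\{G_t\}\prod_{i=m+1}^{t}\left(\frac{E(\boldsymbol y_i\mid\boldsymbol z_i)}{E(\boldsymbol y_i\mid\boldsymbol x^\star_i)}\right)^{\theta\rho^{k-i}},\qquad\boldsymbol L_m=1.
$$

The event $G_t$ and the states $\boldsymbol x^\star_t,\boldsymbol z_t$ are determined before $\boldsymbol y_t$ is drawn from $E(\cdot\mid\boldsymbol x^\star_t)$. Hence $\mathbb E\boldsymbol L_t\le e^{-\phi(\theta\rho^{k-t})}\,\mathbb E\boldsymbol L_{t-1}$. Unrolling the filter as in (6) gives $\beta\le e^{2W\rho^n\theta/\delta}\,\mathbb E\boldsymbol L_k$. Together these give (7), and the rest of the proof of Theorem 4.2 applies unchanged. ∎

## 5 Discussion and Limitations

The table shows what takes the place of each part of Appendix D of Zhao et al.

| Original proof | This proof |
|---|---|
| Block-matrix estimate of the transient mass, and jump probabilities (Lemmas D.1, D.4, D.5) | One union bound, on a window longer by $r$ steps |
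| Moving coordinates, decomposition into periods, and separate limit computations for consistency and rate (D.2, D.3, D.10) | Backward unrolling (6) and the single bound (5) |
| Informative indices, smoothness and strict convexity of the moment generating functions (D.6–D.8) | The elementary bounds leading to (3) |
| Sum-to-integral comparison with a Taylor remainder (D.9) | The identity (8) |
| Boundedness of the logits (D.11) | The same observation: (2) is a convex combination |

Like the original, our proof uses finite state and observation sets and positive emission probabilities on recurrent states. We make no claim that $\kappa$ is optimal. The comparison with the Bayes-optimal decoder concerns only the order in $\varepsilon$.

## 6 Conclusions

ALF errs either because an irregular jump occurred recently or because the observations were misleading. The first event has probability $O(\varepsilon/\delta)$. An averaged Chernoff bound shows that the second has probability $O(e^{-\lambda/\delta})$. These two terms give the theorem of Zhao et al. with its original constants.

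## Appendix A: Discussion on $\xi$ and $\kappa$

We check that $s=1/M$ reproduces the constants defined in the proof of Lemma D.3 of Zhao et al.

For a true state $x$ and a competitor $z$, their logarithmic moment generating functions satisfy $\Lambda_j(-u)=-\phi_j(u)$. They sum over the set $\Gamma$ of indices $0\le j<M$ at which the two emission laws differ. The other indices contribute zero, so

$$
-\frac1M\sum_{j\in\Gamma}\int_0^{-1/M}\frac{\Lambda_j(\tau)}{\tau}\,d\tau=F(1/M).
$$

Their $\xi$ is the minimum of the left side over pairs, and thus equals ours. Their $W$ is also ours, and their requirement on $\alpha$ reads

$$
-MF(1/M)+\lambda M+e^{-\alpha}(d+2W)<0\qquad\text{for every pair}.
$$

This is (4) with $s=1/M$. Finally, their $\kappa$ is $-q_{\min}\alpha/\lambda$, and $-q_{\min}=q$.

In their two-state example, $M=2$ and $\phi_j(u)=-\log(0.9\cdot9^{-u}+0.1\cdot9^u)$. Numerical integration gives $F(1/2)\approx0.7206$, the value they report. Remark 4.3 raises the threshold to $F(1)\approx0.969$.

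## Appendix B: Proof of Proposition 4.4

The proof uses the familiar idea that a rare jump takes of order $\log(1/\varepsilon)$ steps to detect.

Every cycle of $\sigma$ contains a state with $q(x)>0$. Otherwise that cycle would be closed under $T$, hence equal to $\mathcal X$, which would force $Q=0$. Let $q_0$ be the smallest positive value of $q(x)$, and let $b\in(0,1)$ be a lower bound on the emission probabilities. Let $n$ be the largest multiple of $M$ with $b^n\ge\sqrt\varepsilon$. Then $n$ is of order $\log(1/\varepsilon)$, and $(1-q\varepsilon)^n\ge1/2$ for small $\varepsilon$.

For $k\ge n$, condition on the states and observations up to time $k-n$, with $\boldsymbol x^\star_{k-n}=x$. The Bayes-optimal decision is then a function of the last $n$ observations. There are two cases.

1. Some sequence of $n$ observations leads to a decision other than $\sigma^nx$. The decoder errs if all $n$ transitions are regular and that sequence is emitted. This has probability at least $(1-q\varepsilon)^nb^n\ge\sqrt\varepsilon/2$.
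2. The decision is always $\sigma^nx$. Since $\sigma$ is injective, the decoder errs if exactly one of the $n$ transitions is irregular. At least $n/M$ of the indices $0\le j<n$ satisfy $q(\sigma^jx)\ge q_0$, so this has probability at least $nq_0\varepsilon/(2M)$.

For small $\varepsilon$, both bounds are at least $c\,\varepsilon\log(1/\varepsilon)$, with $c>0$ independent of the conditioning. Averaging over the history completes the proof. ∎
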